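# Minimax Analysis of Gradient Descent for Bipartite Ranking with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

We determine, for every convex loss and up to absolute constants, the minimax error of learning the regularized ranking function in the kernel norm. The gradient descent algorithm of Chen, He, and Pan attains this error. No smoothness or growth condition on the loss and no balance between the sample sizes is needed. Sharp learning rates follow for losses of polynomial growth and for the exponential loss.

## 1. Introduction

This paper studies how accurately gradient descent can learn the solution of a Tikhonov regularized ranking problem, and whether any other method can do better.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$. Its reproducing kernel Hilbert space is $(\mathcal H_K,\|\cdot\|)$, and we put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The sample $S$ consists of independent points $x_1^+,\dots,x_m^+\sim\rho^+$ and $x_1^-,\dots,x_n^-\sim\rho^-$. Write
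$$N=\min\{m,n\},\qquad z=K_{x^+}-K_{x^-},\qquad z_{ij}=K_{x_i^+}-K_{x_j^-},$$
where $(x^+,x^-)\sim\rho^+\otimes\rho^-$. Then $\langle f,z\rangle=f(x^+)-f(x^-)$. For $D>0$, let $\mathcal P_D$ be the set of pairs $(\rho^+,\rho^-)$ with $\|z\|\le D$ almost surely. Every pair belongs to $\mathcal P_{2\kappa}$.

A convex loss $\phi:\mathbb R\to[0,\infty)$ defines the risks
$$\mathcal E(f)=E\phi(\langle f,z\rangle),\qquad \mathcal E_S(f)=\frac1{mn}\sum_{i,j}\phi(\langle f,z_{ij}\rangle).$$
Let $f_\lambda$ and $f_{S,\lambda}$ minimize $\mathcal E(f)+\frac\lambda2\|f\|^2$ and $\mathcal E_S(f)+\frac\lambda2\|f\|^2$, respectively. The factor $\frac12$ agrees with the iteration and the proofs in [1].

**Definition 1.1** (see [1]). Given step sizes $\eta_t>0$, the gradient descent iterates are $f_1^S=0$ and
$$f_{t+1}^S=(1-\eta_t\lambda)f_t^S-\frac{\eta_t}{mn}\sum_{i,j}\phi'_-(\langle f_t^S,z_{ij}\rangle)z_{ij}.\tag{1.1}$$

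Chen, He, and Pan [1] consider $C^1$ losses satisfying, for some $q\ge1$,
$$|\phi'_-(u)|\le C_0(1+|u|)^{q-1},\qquad u\in\mathbb R.\tag{1.2}$$
Put $n_*=mn/(m+n)^{3/2}$. For $t\asymp n_*^\sigma$, $\lambda=t^{-\gamma}$, and $\eta_j=\eta_*\lambda^{(q-2)_+}j^{-\theta}$, their main theorem gives $\|f_t^S-f_\lambda\|^2=O(n_*^{-\alpha})$ with
$$\alpha=\min\{\sigma\theta-\sigma\gamma\min\{q+1,2q-1\},\ 1-\sigma\gamma(1+q)\}.\tag{1.3}$$
The sample error there has order $\lambda^{-1-q}/n_*$. Note that $n_*\le\sqrt N$, and $n_*\le1$ when $n\ge m^2$.

A sharper classical method bounds $\lambda\|f_{S,\lambda}-f_\lambda\|$ by the norm of an empirical subgradient at $f_\lambda$. See [2, Chapter 5], and [3, 4] for pairwise learning. With the local Lipschitz constant of the loss, it gives the order $\lambda^{-1-q}/N$. For the least square loss and other smooth losses the order $\lambda^{-2}/N$ is available, because the loss controls its own derivative [4–6]. Faster rates have been obtained under additional assumptions on the distribution [7, 8]. For gradient descent with general losses, [9] and the recent work [10] estimate the excess risk under growth conditions. The closest lower bound is that of Shamir [11], for the excess risk of norm-constrained least squares.

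To our knowledge, the best possible error for a general convex loss has not been identified, in ranking or in pointwise learning. We give an explicit formula for it. Under (1.2) with $q>2$, the formula replaces $\lambda^{-1-q}$ by $\lambda^{-1-q/2}$. It remains exact for losses of arbitrarily fast or irregular growth.

## 2. Main Result

Our only further assumption on the loss is $\phi'_+(0)<0$. This loses no generality. If $0\in\partial\phi(0)$, then $f_\lambda=0$. The case $\phi'_-(0)>0$ follows by reflection, since our proofs allow any choice of subgradients in (1.1).

Let $G=\{(u,s):s\in\partial\phi(u)\}$, and define
$$b=\max_{(u,s)\in G}(-us)=-u_0s_0,\qquad r=\sqrt{b/\lambda},\qquad R=Dr.$$
Lemma 3.1 shows that a maximizer $(u_0,s_0)$ exists and that $u_0>0>s_0$. We take $\lambda\le\lambda_0:=bD^2/(16u_0^2)$, that is, $R\ge4u_0$. Put
$$Q(u,s)=\frac{s^2}{2b+us},\qquad \tau(u)=1-\frac{u^2}{R^2},\qquad M=2\lambda+D^2\sup_{(u,s)\in G,\ |u|\le\sqrt2R}Q(u,s).$$
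The learning rate is described by the function
$$\Psi(\nu)=\sup_{(u,s)\in G,\ |u|\le R}\ \tau(u)\min\left\{\tau(u),\frac{D^2Q(u,s)}{\lambda\nu}\right\},\qquad \nu>0.\tag{2.1}$$

**Table 1:** Orders of the squared sample error for fixed $\phi$ and $D$. In the last row, $R=D/\sqrt{e\lambda}$.

| Loss | [1], for $m=n$ | Classical method | Minimax order $\frac b\lambda\Psi(N)$ |
|---|---|---|---|
| Lipschitz | $\lambda^{-2}N^{-1/2}$ | $\lambda^{-2}/N$ | $\min\{\lambda^{-1},\lambda^{-2}/N\}$ |
| $(1-u)^2$ | $\lambda^{-3}N^{-1/2}$ | $\lambda^{-2}/N$ | $\min\{\lambda^{-1},\lambda^{-2}/N\}$ |
| $(1-u)_+^q$, $q>2$ | $\lambda^{-1-q}N^{-1/2}$ | $\lambda^{-1-q}/N$ | $\min\{\lambda^{-1},\lambda^{-1-q/2}/N\}$ |
| $e^{-u}$ | not covered | $e^{2R}\lambda^{-2}/N$ | $\log^2\big(1+\sqrt{e^R/(\lambda N)}\big)$ |

**Theorem 2.1.** *Let $0<\lambda\le\lambda_0$ and $m,n\ge1$.*

*(i) Let $K$ be any Mercer kernel, $(\rho^+,\rho^-)\in\mathcal P_D$, and $\eta_t=1/(\lambda t+M)$. For $0<\delta<1$, with confidence at least $1-\delta$, all iterates satisfy*
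$$\|f_t^S-f_\lambda\|^2\le\frac b\lambda\left\{128\,\Psi\!\left(\frac N{\log(2/\delta)}\right)+\frac{16M}{\lambda t+M}\right\}.\tag{2.2}$$
*Moreover, for $t\ge M/(\lambda\Psi(N))$,*
$$E\|f_t^S-f_\lambda\|^2\le240\,\frac b\lambda\Psi(N).\tag{2.3}$$

*(ii) Let $K$ be the linear kernel on the ball of radius $D$ in $\mathbb R^d$, where $d\ge C_\phi R^2$ and $C_\phi$ depends only on $\phi$. Then every estimator $\hat f=\hat f(S)$ satisfies*
$$\sup_{(\rho^+,\rho^-)\in\mathcal P_D}E\|\hat f-f_\lambda\|^2\ge2^{-15}\,\frac b\lambda\Psi(N).\tag{2.4}$$

The ratio between (2.3) and (2.4) does not depend on $\phi,\lambda,D,m$, or $n$. In particular, only the smaller sample size matters. We next make the rates explicit.

**Corollary 2.2.** *The last column of Table 1 holds. Under (1.2), for $t\ge N$, the right side of (2.2) is at most*
$$C\min\left\{\frac1\lambda,\ \frac{\log(2/\delta)}{\lambda^{\max\{2,\,1+q/2\}}N}\right\},\tag{2.5}$$
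*where $C$ depends only on $\phi$, $q$, and $D$. The order in $\lambda$ and $N$ is minimax for every such loss if $q\le2$. For $q>2$ it is minimax whenever $\liminf_{u\to\infty}u^{-q}\phi(-u)>0$.*

For the exponential loss, Table 1 gives a sharp threshold. With $\lambda=c/\log^2N$, the error can tend to zero uniformly over kernels and over $\mathcal P_D$ if and only if $c>D^2/e$.

The rates also improve when the parameters of [1] are kept. The range of $\gamma$ below is the one required by the proof in [1].

**Corollary 2.3.** *Assume (1.2). Let $\eta_*>0$, $0<\theta<1$, and $0<\gamma<(1-\theta)/\max\{q-1,1\}$. Take $\lambda=t^{-\gamma}$ and $\eta_j=\eta_*\lambda^{(q-2)_+}j^{-\theta}$. With confidence at least $1-\delta$,*
$$\|f_t^S-f_\lambda\|^2\le C\left\{t^{-\theta+\gamma\min\{1,\,2-q/2\}}+\frac{t^{\gamma\max\{2,\,1+q/2\}}}N\log\frac2\delta\right\},$$
*where $C$ is independent of $m,n,t,\delta$, and $\rho^\pm$.*

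Since $N\ge n_*^2$, the exponent (1.3) can therefore be replaced by
$$\min\{\sigma\theta-\sigma\gamma\min\{1,2-q/2\},\ 2-\sigma\gamma\max\{2,1+q/2\}\}.$$
The second entry gains at least $1$, and the first gains whenever $q>1$.

The kernel in Theorem 2.1(ii) has dimension of order $1/\lambda$. For losses of exact growth $q\ge2$, the next result shows that (2.5) is also sharp for a fixed smooth kernel, including its dependence on $\delta$. It applies, for example, to a Gaussian kernel on an interval.

**Theorem 2.4.** *Assume $\liminf_{u\to\infty}u^{-q}\phi(-u)>0$ for some $q\ge2$. Suppose there is a continuous curve $x:[-1,1]\to\mathcal X$ such that $a\mapsto K_{x(a)}$ has a nonzero derivative in $\mathcal H_K$ at $0$. Then there are $c,\lambda_1>0$ with the following property. For all $\lambda\le\lambda_1$, $m,n\ge1$, $0<\delta\le1/8$, and every estimator $\hat f$, some pair $(\rho^+,\rho^-)$ gives*
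$$\operatorname{Prob}\left\{\|\hat f-f_\lambda\|^2\ge c\min\left\{\frac1\lambda,\frac{\log(2/\delta)}{\lambda^{1+q/2}N}\right\}\right\}\ge\delta.$$

In the first two rows of Table 1 the order $\lambda^{-2}/N$ is classical, and our contribution is its optimality for each individual loss. In the last two rows the upper bounds improve as well. All optimality statements concern the worst-case statistical error. We do not claim that the number of iterations is optimal.

Our analysis controls subgradients by $b+us$, whereas self-bounding arguments such as [6] control them by the loss. The mean of $b+us$ at $f_\lambda$ is known exactly, and it is small precisely when $\|f_\lambda\|$ is near its largest possible value. This produces the factor $\tau$ in (2.1).

## 3. Proof of Main Result

For a probability measure $\mu$ on $\{z\in\mathcal H_K:\|z\|\le D\}$, let $f_{\mu,\lambda}$ minimize $E_\mu\phi(\langle f,z\rangle)+\frac\lambda2\|f\|^2$. Both $f_\lambda$ and $f_{S,\lambda}$ have this form. By strong convexity, every subgradient $g$ of this objective at $f$ satisfies
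$$\langle g,f-f_{\mu,\lambda}\rangle\ge\lambda\|f-f_{\mu,\lambda}\|^2,\qquad\text{hence}\qquad\|f-f_{\mu,\lambda}\|\le\|g\|/\lambda.\tag{3.1}$$

We begin with properties of these minimizers. The representation in part (2) is the general representer theorem (see [2, Chapter 5]), whose short proof we include.

**Lemma 3.1.** *(1) The maximum defining $b$ is attained at a point with $u_0>0>s_0$. If $(u,s)\in G$ and $us\le0$, then $|s|\le|\phi'_-(0)|$.*

*(2) For any $\lambda>0$, put $u=\langle f_{\mu,\lambda},z\rangle$. There is a measurable $s=s(z)\in\partial\phi(u)$ with $E_\mu(sz)=-\lambda f_{\mu,\lambda}$. Consequently,*
$$E_\mu(b+us)=b-\lambda\|f_{\mu,\lambda}\|^2,\qquad\|f_{\mu,\lambda}\|^2\le b/\lambda.\tag{3.2}$$

*(3) If $\lambda'\ge\lambda$, then $\|f_{\mu,\lambda'}-f_{\mu,\lambda}\|\le(1-\lambda/\lambda')r$.*

*Proof.* (1) All subgradients at $u\le0$, and at small $u>0$, are negative. Thus $-us$ takes positive values, and does so only when $u>0>s$. Either such $u$ form a bounded set, or $\phi$ is nonincreasing and $-us\le2(\phi(u/2)-\phi(u))\to0$ as $u\to\infty$. The part of $G$ over a compact interval is compact, so the maximum is attained. If $us\le0$, then $u\ge0$ and $\phi'_-(0)\le s\le0$.

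(2) The set $\mathcal C=\{E_\mu(sz):s\in L^2(\mu),\ \phi'_-(u)\le s\le\phi'_+(u)\}$ is convex and weakly compact. By dominated convergence, the directional derivative of the unregularized risk at $f_{\mu,\lambda}$ in direction $h$ is $\max_{g\in\mathcal C}\langle g,h\rangle$. By minimality, this is at least $\langle-\lambda f_{\mu,\lambda},h\rangle$ for every $h$. Separation gives $-\lambda f_{\mu,\lambda}\in\mathcal C$. Taking the inner product with $f_{\mu,\lambda}$ and using $b+us\ge0$ proves (3.2).

(3) The vector $(\lambda'-\lambda)f_{\mu,\lambda}$ is a subgradient at $f_{\mu,\lambda}$ of the objective with parameter $\lambda'$. Apply (3.1) and (3.2). □

The one-step analysis follows the familiar scheme for strongly convex problems, as in [1, 12]. An extra term in the potential removes the need for a uniform gradient bound. Denote
$$P_t=\|f_t^S-f_{S,\lambda}\|^2+\eta_tM\|f_t^S\|^2.$$

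**Lemma 3.2.** *If $\|f_t^S\|^2\le2r^2$ and $\eta_{t+1}\le\eta_t\le1/M$, then $\|f_{t+1}^S\|^2\le2r^2$ and*
$$P_{t+1}\le(1-2\eta_t\lambda)P_t+8Mb\eta_t^2.\tag{3.3}$$

*Proof.* Write $f=f_t^S$, $f_+=f_{t+1}^S$, $\eta=\eta_t$, and $c=1-\eta\lambda\in[\frac12,1]$. Let $h=\frac1{mn}\sum_{i,j}\phi'_-(\langle f,z_{ij}\rangle)z_{ij}$ and $a=b+\langle h,f\rangle\ge0$. All margins satisfy $|\langle f,z_{ij}\rangle|\le\sqrt2R$, so Jensen's inequality and the definition of $M$ give
$$\|h\|^2\le(M-2\lambda)(b+a).$$
Since $f_+=cf-\eta h$, $2c\ge1$, and $\eta b=(1-c)r^2$,
$$\|f_+\|^2\le2c^2r^2+2c\eta(b-a)+\eta(b+a)\le2c^2r^2+(2c+1)\eta b=(1+c)r^2\le2r^2.$$

Next put $g=h+\lambda f$, so that $f_+=f-\eta g$. Then
$$\|g\|^2\le\|h\|^2+2\lambda\langle g,f\rangle\le M(2b+\langle g,f\rangle).$$
Substituting $2\eta\langle g,f\rangle=\|f\|^2-\|f_+\|^2+\eta^2\|g\|^2$ and using $\eta M\le1$, we get
$$\eta\|g\|^2\le M(4\eta b+\|f\|^2-\|f_+\|^2).$$
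Together with (3.1), this yields
$$\|f_+-f_{S,\lambda}\|^2+\eta M\|f_+\|^2\le(1-2\eta\lambda)\|f-f_{S,\lambda}\|^2+\eta M\|f\|^2+4Mb\eta^2.$$
The left side is at least $P_{t+1}$. The right side equals $(1-2\eta\lambda)P_t+M\eta^2(2\lambda\|f\|^2+4b)$, and $\lambda\|f\|^2\le2b$. □

To estimate the sample error, we combine Hoeffding's averaging argument [13] with an inequality of Pinelis and Sakhanenko [14]. The latter states that independent, centered, bounded vectors $\xi_i$ in a separable Hilbert space satisfy $E\cosh\|\sum_i\xi_i\|\le\prod_iE(e^{\|\xi_i\|}-\|\xi_i\|)$.

**Lemma 3.3.** *Let $\xi=\xi(z)\in\mathcal H_K$ satisfy $E\xi=0$, $\|\xi\|\le B$ almost surely, and $E\|\xi\|^2\le B^2/\nu$. Then $U=\frac1{mn}\sum_{i,j}\xi(z_{ij})$ satisfies*
$$\operatorname{Prob}\{\|U\|>2B/\nu\}\le2e^{-N/\nu}.$$

*Proof.* The vector $NU$ is the average, over all matchings of $N$ positive with $N$ negative sample points, of sums of $N$ independent copies of $\xi$. The function $\cosh\|\cdot\|$ is convex, and $e^x-x\le1+x^2$ on $[0,1]$. Hence $E\cosh(N\|U\|/B)\le e^{N/\nu}$. Markov's inequality finishes the proof. □

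The following proposition is the key estimate. Subgradients at $f_\lambda$ may be too large for Lemma 3.3, so we compare the two minimizers at a slightly larger regularization parameter.

**Proposition 3.4.** *Let $\nu=N/\log(2/\delta)$. With confidence at least $1-\delta$,*
$$\|f_{S,\lambda}-f_\lambda\|^2\le64r^2\Psi(\nu).$$

*Proof.* Put $\psi=\sqrt{\Psi(\nu)}>0$. If $\psi\ge1/4$, the claim follows from (3.2). Otherwise set
$$\lambda'=\frac\lambda{1-2\psi},\qquad A=\frac{\lambda\nu\psi^2}{D^2},\qquad\tau_0=1-\frac{\|f_{\lambda'}\|^2}{r^2}.$$
By (3.2), $\tau_0\ge2\psi$. By (2.1),
$$\tau(u)Q(u,s)\le A\qquad\text{whenever }(u,s)\in G\text{ and }\tau(u)>\psi.\tag{3.4}$$
At $u=0$ this gives $\phi'_-(0)^2\le2bA$. Since $b/u_0=|s_0|\le|\phi'_-(0)|$, it follows that $\nu\psi^2\ge R^2/(2u_0^2)\ge8$.

Now let $u=\langle f_{\lambda'},z\rangle$, and let $s$ be the selection of Lemma 3.1(2) for $\lambda'$. Almost surely $\tau(u)\ge\tau_0$, so (3.4) gives
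$$s^2\le\frac A{\tau_0}(2b+us).\tag{3.5}$$
When $us\le0$, Lemma 3.1(1) also gives $s^2\le2bA$. Hence in all cases $s^2\le2bA+2A(b+us)/\tau_0$. By (3.2), $E(b+us)=b-\lambda'\|f_{\lambda'}\|^2\le b\tau_0$. Therefore
$$Es^2\le4bA.$$

Put $B=2\lambda r\nu\psi$ and $y=2D|s|/B$. From (3.5), $\tau_0\ge2\psi$, and $|u|\le R$, we obtain
$$y^2\le\frac1{\nu\psi}+\frac y2\le\frac{1+y}2,$$
so $y\le1$. Thus $\xi=sz-E(sz)=sz+\lambda'f_{\lambda'}$ satisfies $\|\xi\|\le B$ and $E\|\xi\|^2\le4bAD^2=B^2/\nu$.

Almost surely, the average $U$ of Lemma 3.3 is a subgradient of $\mathcal E_S+\frac{\lambda'}2\|\cdot\|^2$ at $f_{\lambda'}$. By that lemma and (3.1), with confidence at least $1-\delta$,
$$\|f_{S,\lambda'}-f_{\lambda'}\|\le\frac{2B}{\nu\lambda'}\le4r\psi.$$
By Lemma 3.1(3), both $\|f_{\lambda'}-f_\lambda\|$ and $\|f_{S,\lambda'}-f_{S,\lambda}\|$ are at most $2r\psi$. The three distances add up to at most $8r\psi$. □

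We turn to lower bounds, using the methods of Le Cam and Assouad [15, Chapter 2]. If two finitely supported laws have affinity $a=\sum_z\sqrt{\mu(z)\mu'(z)}$, then Le Cam's inequality gives
$$\sum\min\{\mu^{\otimes N},\mu'^{\otimes N}\}\ge\tfrac12a^{2N}.\tag{3.6}$$
In the next two lemmas, $\hat f$ is any estimator based on $N$ independent draws from $\mu$.

The first construction uses a frequent short vector and a rare long one, as Shamir [11] does for least squares. For a general loss the minimizers cannot be computed. We instead subdivide a path of short Hellinger length, in the spirit of the modulus of continuity of [16].

**Lemma 3.5.** *Let $(v,s)\in G$ with $vs\ge b$. Let $\|z_0\|=u_0/r$ and $\|z_1\|\le D$, and suppose that $u_1=r\langle z_0,z_1\rangle/\|z_0\|$ satisfies $u_1/v>1$. For $0<\delta\le1/8$, there is a law $\mu$ on $\{z_0,z_1\}$ such that, with probability at least $\delta$,*
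$$\|\hat f-f_{\mu,\lambda}\|^2\ge\frac{(u_1-v)^2}{16D^2}\min\left\{1,\frac{vs\log(2/\delta)}{8b\,\tau(v)N}\right\}.$$

*Proof.* Let $f^{(p)}$ be the minimizer when $z_1$ has mass $p$. Since $s_0z_0+\lambda rz_0/\|z_0\|=0$, we have $f^{(0)}=rz_0/\|z_0\|$ and $\langle f^{(0)},z_1\rangle=u_1$. Also $|v|<|u_1|\le R$.

Put $p_0=b\tau(v)/(b+vs)$ and $u=\langle f^{(p_0)},z_1\rangle$. We claim that $u/v\le1$. Otherwise $us'\ge vs$ for all $s'\in\partial\phi(u)$ by monotonicity, and (3.2) gives the contradiction
$$b\tau(v)=p_0(b+vs)\le b-\lambda\|f^{(p_0)}\|^2\le b\tau(u)<b\tau(v).$$
Hence $\|f^{(p_0)}-f^{(0)}\|\ge\Delta:=|u_1-v|/D$.

Write $p=\sin^2\omega$ for $0\le\omega\le\omega_0:=\arcsin\sqrt{p_0}$. Then
$$\omega_0^2\le\frac{p_0}{1-p_0}\le\frac{b\tau(v)}{vs}\le1.$$
Let $\ell=\log(2/\delta)$, and divide $[0,\omega_0]$ into $J=\lceil\omega_0\sqrt{8N/\ell}\,\rceil$ equal intervals. By the triangle inequality, the minimizers at the endpoints of one interval are at least $\Delta/J$ apart. The corresponding laws have affinity $\cos(\omega_0/J)\ge e^{-\omega_0^2/J^2}$. So the right side of (3.6) is at least $\frac12e^{-\ell/4}\ge2\delta$.

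The open balls of radius $\Delta/(2J)$ about the two minimizers are disjoint. Under one of the two laws, the error is therefore at least $\Delta/(2J)$ with probability at least $\delta$. Finally, $J^2\le4\max\{1,8N\omega_0^2/\ell\}$. □

For small margins we use many rare vectors at once. A single frequent vector is chosen to contribute the same subgradient under every hypothesis, which decouples the coordinates.

**Lemma 3.6.** *Let $(v,s)\in G$ with $vs\ge b$ and $|v|\le R/4$, and put $k=\lfloor R^2/(16v^2)\rfloor$. There is a law $\mu$ on the ball of radius $D$ in $\mathbb R^{2k}$ such that*
$$E\|\hat f-f_{\mu,\lambda}\|^2\ge2^{-12}r^2\min\left\{1,\frac{D^2s}{\lambda Nv}\right\}.$$

*Proof.* Put
$$w_*=\frac r{2\sqrt k},\qquad\zeta=\frac{2v}{w_*},\qquad p_0=\frac b{16kvs}.$$
Then $|\zeta|\le D$ and $p_0\zeta s=\lambda w_*/2$. For $0\le p\le p_0$, let $w(p)$ minimize
$$p\,\phi(\zeta w)+\frac\lambda2(w-w_*)^2,\qquad w\in\mathbb R.\tag{3.7}$$
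This function has the subgradient $(p-p_0)\zeta s\le0$ at $w_*/2$, and a nonnegative subgradient at $w_*$. Thus $w(p)\in[w_*/2,w_*]$, with $w(0)=w_*$ and $w(p_0)=w_*/2$.

Divide the range of $\sqrt p$ into $J=\lceil\sqrt{2Np_0}\,\rceil$ equal intervals. One of them gives $p,p'$ such that $w=w(p)$ and $w'=w(p')$ satisfy
$$(\sqrt p-\sqrt{p'})^2\le\frac1{2N},\qquad|w-w'|\ge\frac{w_*}{2J}.$$

Let $\Sigma=k(w+w')\in[kw_*,2kw_*]$ and $z_0=(u_0/\Sigma)\mathbf 1$, where $\mathbf 1=e_1+\dots+e_{2k}$. Then $\|z_0\|\le2\sqrt2u_0/r\le D$. For $\epsilon\in\{0,1\}^k$, define $\mu_\epsilon$ as follows:

- The point $z_0$ has mass $\pi_0=\lambda w_*\Sigma/b\le1/2$.
- The points $(\zeta e_{2i-1},\zeta e_{2i})$ have masses $(p,p')$ if $\epsilon_i=0$, and $(p',p)$ otherwise. These masses total at most $1/8$.
- The origin has the remaining mass.

Let $f^\epsilon$ have $i$th block $(w,w')$ or $(w',w)$ accordingly. Then $\langle f^\epsilon,z_0\rangle=u_0$ for every $\epsilon$, so $z_0$ contributes the subgradient $\pi_0s_0z_0=-\lambda w_*\mathbf 1$. The optimality conditions for (3.7), applied to each coordinate, now show that $f^\epsilon=f_{\mu_\epsilon,\lambda}$.

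If $\epsilon$ and $\epsilon'$ differ only at $i$, their laws have affinity $1-(\sqrt p-\sqrt{p'})^2\ge1-1/(2N)$. The right side of (3.6) is then at least $1/8$. For any value of $\hat f$, its two squared errors on block $i$ add up to at least $(w-w')^2$. So the two expected errors on that block add up to at least $(w-w')^2/8$. Averaging over $\epsilon$ and summing over $i$, we find
$$\max_\epsilon E\|\hat f-f^\epsilon\|^2\ge\frac{k(w-w')^2}{16}\ge\frac{r^2}{256J^2}.$$
Since $k\ge R^2/(32v^2)$, we have $p_0\le2\lambda v/(D^2s)$. Hence $J^2\le16\max\{1,\lambda Nv/(D^2s)\}$. □

We can now prove the results of Section 2. We use repeatedly that $2b+us\ge\max\{b,|us|\}$ on $G$, which gives
$$Q(u,s)\le\min\{s^2/b,\ |s/u|\}.\tag{3.8}$$

*Proof of Theorem 2.1.* (i) Lemma 3.2 applies at every step. We show by induction that $P_t\le8Mr^2\eta_t$. This holds for $t=1$, since $P_1\le r^2$ and $M\eta_1\ge2/3$. If it holds for $t$, then (3.3) gives
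$$P_{t+1}\le8Mr^2\eta_t(1-\lambda\eta_t)\le8Mr^2\eta_{t+1}.$$
Combining this with Proposition 3.4 proves (2.2).

For $\ell\ge1$ we have $\Psi(N/\ell)\le\ell\Psi(N)$. So $\|f_{S,\lambda}-f_\lambda\|^2$ exceeds $64r^2\ell\Psi(N)$ with probability at most $2e^{-\ell}$. Its mean is therefore at most $64(1+2/e)r^2\Psi(N)\le112r^2\Psi(N)$. For $t\ge M/(\lambda\Psi(N))$ we also have $P_t\le8r^2\Psi(N)$, and (2.3) follows.

(ii) Here $\mathcal H_K=\mathbb R^d$ and $K_x=x$. Given a law $\mu$ on the ball, take $\rho^+=\mu$ and $\rho^-=\delta_0$ if $m\le n$. Otherwise take $\rho^+=\delta_0$ and let $\rho^-$ be the reflection of $\mu$. In either case $z\sim\mu$, and the sample is equivalent to $N$ draws from $\mu$.

Let $v_*=\inf\{|v|:(v,s)\in G,\ vs\ge b\}>0$. With $C_\phi=v_*^{-2}$, the dimension is large enough for Lemma 3.6. Fix $(u,s)\in G$ with $|u|<R$. It suffices to bound the worst-case risk below by $2^{-15}r^2$ times the corresponding term of (2.1).

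*Case 1: $us\ge b$ and $|u|>R/4$.* Apply Lemma 3.5 with $v=u$, $z_0=(u_0/r)e_1$, $z_1=\operatorname{sign}(u)De_1$, and $\delta=1/8$. Since $(R-|u|)/D\ge r\tau(u)/2$, the risk is at least
$$2^{-9}r^2\tau(u)\min\left\{\tau(u),\frac{us}{4bN}\right\}.$$
By (3.8), $us\ge u^2Q(u,s)\ge bD^2Q(u,s)/(16\lambda)$. This gives the required bound.

*Case 2: $us\ge b$ and $|u|\le R/4$.* Apply Lemma 3.6, and use $s/u\ge Q(u,s)$ and $\tau(u)\le1$.

*Case 3: $us<b$.* If $|s|\le|s_0|$, put $v=-u_0$ and take $s'\in\partial\phi(v)$. Then $s'\le s_0$, so $vs'\ge b$ and $s'/v\ge s_0^2/b\ge s^2/b$.

If $|s|>|s_0|$, put $v=b/s$ and take $s'\in\partial\phi(v)$. Then $(v-u)s>0$, so monotonicity gives $s'/s\ge1$. Again $vs'\ge b$ and $s'/v\ge s^2/b$.

In both situations $|v|\le u_0\le R/4$ and $s'/v\ge Q(u,s)$. Lemma 3.6, applied to $(v,s')$, completes the proof. □

*Proof of Corollary 2.2.* Condition (1.2) extends to all subgradients. Use the first bound in (3.8) for $|u|\le1$ and the second for $|u|>1$. This gives $Q\le C\lambda^{-(q-2)_+/2}$ for $|u|\le\sqrt2R$. Consequently,
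$$M\le C\lambda^{-(q-2)_+/2},\qquad\Psi(\nu)\le\min\{1,C\lambda^{-\max\{1,q/2\}}/\nu\},\tag{3.9}$$
which proves (2.5).

The choice $u=0$ in (2.1) gives $\Psi(N)\ge c\min\{1,1/(\lambda N)\}$ for every loss. At $u=-R/2$ we have $us\ge b$, and hence
$$Q(u,s)\ge\frac{us}{3u^2}\ge\frac{\phi(u)-\phi(0)}{3u^2}.$$
Under the lower growth condition, this gives $\Psi(N)\ge c\min\{1,\lambda^{-q/2}/N\}$. The optimality claims and the first three rows of Table 1 follow.

For $\phi(u)=e^{-u}$ we have $b=1/e$, $u_0=1$, and $R\ge4$. By (3.8), the terms of (2.1) with $u>0$ are at most twice the term with $u=0$. For $u=y-R$ with $0\le y\le R$, we have $\tau(u)\asymp y/R$ and $Q\asymp e^{R-y}/(1+R-y)$. With $X=R^2e^R/N$, it follows that
$$R^2\Psi(N)\asymp\sup_{0\le y\le R}\min\left\{y^2,\ Xye^{-y}\frac R{1+R-y}\right\}.$$
The last fraction lies between $4/5$ and $1+y$, so the second entry is at most $CXe^{-y/2}$. The supremum is thus at most $CX$ when $X\le1$. When $X>1$, splitting at $y=2\log X$ bounds it by $C+4\log^2X$.

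The choices $y=1$ and, for $X>1$, $y=\frac13\log X\le R$ give matching lower bounds. Hence $R^2\Psi(N)\asymp\log^2(1+\sqrt X)$, which is the last row of the table. □

*Proof of Corollary 2.3.* Take $D=2\kappa$. Since $\lambda\le1$ and $\eta_j\le\eta_*$, induction in (1.1) bounds each $\|f_j^S\|$ by a constant independent of $S$ and $\lambda$. So it suffices to treat large $t$, for which $\lambda\le\lambda_0$.

By (3.9), there is $j_0$ independent of $t$ such that $\eta_jM\le1$ for $j\ge j_0$. For large $t$ we have $\|f_{j_0}^S\|^2\le2r^2$ and $k:=\lceil t/2\rceil\ge j_0$. Lemma 3.2 then applies from $j_0$ onward, and $P_k\le(1+\sqrt2)^2r^2+2r^2\le8r^2$. For $j\ge k$, (3.3) implies
$$P_{j+1}-4r^2M\eta_k\le(1-2\eta_j\lambda)(P_j-4r^2M\eta_k).$$
Therefore
$$P_t\le8r^2\exp\Big\{-2\lambda\sum_{j=k}^{t-1}\eta_j\Big\}+4r^2M\eta_k.$$
The exponent is at most $-ct^{1-\theta-\gamma\max\{q-1,1\}}$, so the first term decays faster than any power of $t$. By (3.9), the second is at most $Ct^{-\theta+\gamma\min\{1,2-q/2\}}$. Proposition 3.4 and (3.9) bound the sample error. □

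*Proof of Theorem 2.4.* Take $D=2\kappa$ and $z(a)=K_{x(a)}-K_{x(0)}$. Choose $a_1>0$ such that, for $0<|a|\le a_1$, the vector $z(a)/a$ is nonzero and makes an angle of at most $\pi/6$ with $z'(0)$. For small $\lambda$, continuity gives $a\in(0,a_1)$ with $\|z(a)\|=u_0/r$. Put $z_0=z(a)$ and $z_1=z(-a_1)$. In the notation of Lemma 3.5, $u_1\le-r\|z_1\|/2$.

Let $v=u_1/2$ and $s\in\partial\phi(v)$. For small $\lambda$,
$$|u_1-v|\ge c\lambda^{-1/2},\qquad vs\ge\phi(v)-\phi(0)\ge c\lambda^{-q/2}\ge b.$$
Concentrate the class with the larger sample at $x(0)$, and support the other class on $\{x(a),x(-a_1)\}$. This realizes every law on $\{z_0,z_1\}$, or every law on $\{-z_0,-z_1\}$, with $N$ informative observations. The value of $u_1$ is the same in both cases. Lemma 3.5 and $\tau(v)\le1$ give the result. □
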